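\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\occ}{occ}
\newcommand{\ep}{\varepsilon}
\newcommand{\CC}{\mathbb{C}}

\begin{document}

\begin{center}
{\Large\bf Consecutive Patterns of Length Four and\\[6pt]
the Triconfluent Heun Functions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}:
In this paper, we study $2143$ and $2413$, which represent the two unsolved
classes of consecutive patterns of length four. We obtain the joint
distribution of ascents, double rises, peaks of pattern $132$ and occurrences
of $2143$ from a linear differential system. One specialization is a parabolic
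cylinder equation, as in the work of Fu and Li. Another gives an explicit
formula for the distribution of $2143$ in terms of the triconfluent Heun
functions. Using this formula, we prove that for every weight $u\neq1$ on the
occurrences of $2143$, including the case of avoidance, the exponential
generating function satisfies no algebraic differential equation. Hence no
finite context-free grammar generates it. By a reduction modulo two, we prove
that neither the exponential generating function of the permutations avoiding
$2413$ nor its reciprocal is D-finite. This proves the conjecture of Beaton,
Conway and Guttmann for length four, and completes the classification of these
patterns by D-finiteness.

\section{Introduction}

This paper concerns two consecutive patterns that appear when a peak of
pattern $132$ is read together with the letter on its left.

Let $\mathfrak S_n$ be the set of permutations on $[n]=\{1,2,\ldots,n\}$. An
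occurrence of $\sigma\in\mathfrak S_m$ in $\pi\in\mathfrak S_n$ is a factor
$\pi_{i+1}\cdots\pi_{i+m}$ whose letters are ordered as those of $\sigma$. All
patterns below are consecutive in this sense. Write $\occ_\sigma(\pi)$ for the
number of occurrences. For example, $4275163$ has two occurrences of $132$,
namely $275$ and $163$. The first extends to the left to an occurrence of
$2143$, and the second to an occurrence of $3142$. Let
\[
P_\sigma(u,t)=\sum_{n\geq0}\frac{t^n}{n!}\sum_{\pi\in\mathfrak S_n}
u^{\occ_\sigma(\pi)},\qquad \omega_\sigma(u,t)=\frac1{P_\sigma(u,t)}.
\]
The systematic study of these series was begun by Elizalde and Noy.

\begin{thm}[Elizalde-Noy \cite{EN03}]\label{EN}
We have $\omega_{132}(u,t)=1-\int_0^te^{(u-1)s^2/2}\,ds$.
\end{thm}

Fu and Li \cite{FL} refined this formula by means of a context-free grammar in
the sense of Chen \cite{Chen}. They expressed the joint distribution of peaks
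of patterns $132$ and $231$, double rises and double descents through the
parabolic cylinder functions. If we also record the letter before a peak of
pattern $132$, we meet the four patterns $1243$, $2143$, $3142$ and $4132$.
Here $3142$ is the reverse of $2413$, and $4132$ is the complement of $1423$.

The patterns of length four fall into seven classes with respect to
$P_\sigma$, represented by $1234$, $1243$, $1324$, $1342$, $1423$, $2143$ and
$2413$ \cite{EN03}. A series $f(t)$ is \emph{D-finite} if it satisfies a
nonzero linear differential equation with polynomial coefficients, or
equivalently, if its coefficients are P-recursive. It is \emph{differentially
algebraic} if $t,f,f',\ldots$ are algebraically dependent over $\CC$, and
\emph{differentially transcendental} otherwise.

\begin{thm}[Elizalde-Noy \cite{EN03,EN12}, Beaton-Conway-Guttmann
\cite{BCG}]\label{known}
The series $\omega_\sigma(0,t)$ is D-finite for $\sigma=1234,1243,1324,1342$,
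and is not D-finite for $\sigma=1423$.
\end{thm}

Di Vizio, Fernandes and Mishna \cite{DFM} proved that an ordinary generating
function attached to $1423$ is differentially transcendental, and noted that
this does not carry over to the exponential one. For $2143$ and $2413$, there
are recurrences and functional equations with auxiliary variables
\cite{BNZ,DK,EN12}. From long initial segments of the series, Beaton, Conway
and Guttmann \cite{BCG} conjectured that these two classes, as well as the
unsolved classes of length five, have no D-finite solution. They also searched
for algebraic differential equations and found none.

We first give a joint distribution which includes $2143$. Define
\[
P(a,w,p,u;t)=\sum_{n\geq0}\frac{t^n}{n!}\sum_{\pi\in\mathfrak S_n}
a^{\occ_{12}(\pi)}w^{\occ_{123}(\pi)}p^{\occ_{132}(\pi)}u^{\occ_{2143}(\pi)}.
\]

\begin{thm}\label{joint}
Let $b=a(w-1)$, $d=a(p-1)$ and $v=ap(u-1)$. Let $\Omega,E,H$ be the functions
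of $x$, depending on the parameter $t$, which solve
\begin{equation}\label{system}
\Omega'=-f,\quad E'=bE+f,\quad H''=vH+dE'+vxf,
\quad\text{where } f=\Omega+aE+(t-x)H',
\end{equation}
with $\Omega(0)=1$ and $E(0)=H(0)=H'(0)=0$. Then $P(a,w,p,u;t)=1/\Omega(t)$.
\end{thm}

The triconfluent Heun equation \cite[\S31.12]{DLMF} is
$h''+z(z+\gamma)h'+(\alpha z-q)h=0$. We need the case
\begin{equation}\label{heun}
h''(z)+z(z-ct)h'(z)-ch(z)=0.
\end{equation}
Let $A$ and $B$ be its solutions with $A(0)=B'(0)=1$ and $A'(0)=B(0)=0$.

\begin{thm}\label{formula}
Let $u\neq1$ and $c^3=u-1$. We have
\[
\omega_{2143}(u,t)=1-t-\frac1c\int_0^{ct}\!\!\int_0^z
s\,e^{s^3/3-cts^2/2}\big(A(s)B(z)-A(z)B(s)\big)\,ds\,dz.
\]
\end{thm}

In particular $\omega_{2143}$ is entire in $t$. (The non-entire example of
\cite{EN12}, called $2143$ in the introduction there, is $2413$; see
\cite[\S5.1]{Survey}.) Since $t$ is a parameter of \eqref{heun}, the formula
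does not provide a differential equation in $t$. Our first main result is that
there is none.

\begin{thm}\label{main1}
For every complex number $u\neq1$, the series $P_{2143}(u,t)$ and
$\omega_{2143}(u,t)$ are differentially transcendental.
\end{thm}

Our second main result treats the last class.

\begin{thm}\label{main2}
Let $\alpha_n$ be the number of permutations on $[n]$ avoiding $2413$. No
P-recursive sequence of integers is congruent to $(\alpha_n)$ modulo $2$.
Neither $P_{2413}(0,t)$ nor $\omega_{2413}(0,t)$ is D-finite.
\end{thm}

These two theorems prove the conjecture of \cite{BCG} for length four. With
Theorem \ref{known}, they give the following classification.

\begin{cor}
For $\sigma\in\mathfrak S_4$, the series $\omega_\sigma(0,t)$ is D-finite if
and only if $\sigma$ is in the class of $1234$, $1243$, $1324$ or $1342$.
\end{cor}

We do not decide whether $P_{2413}(0,t)$ is differentially algebraic.

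The proofs draw on several earlier ideas. We use the cluster method of Goulden
and Jackson \cite{GJ}, with permutations counted by volumes as in \cite{EKP}.
For $2143$ alone, our integral equation is a continuous form of the cluster
recurrence in \cite{DK,EN12}. The series $\hat\nu$ of Section \ref{secheun} is
a WKB period of the kind studied by Voros \cite{Voros}. Wang and Zhong
\cite{WZ} linearize a supposed differential equation along the difference of
two sums of a divergent series, and find infinitely many exponential rates. We
use the same linearization, but our obstruction consists of unbounded powers
of a logarithm at a single rate. Parity was used to disprove P-recursiveness
by Garrabrant and Pak \cite{GP}, through a different criterion. Poles were
propagated along the map $s\mapsto s+1/s$ in \cite{BCG}, over $\CC$ and in the
variable $1/s$.

Section \ref{seccluster} proves Theorems \ref{joint} and \ref{formula}.
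Section \ref{secheun} analyzes \eqref{heun} for large $t$ and proves Theorem
\ref{main1}. Section \ref{secmod} proves Theorem \ref{main2}, independently of
Section \ref{secheun}. In Section \ref{secspec} we return to the parabolic
cylinder equation and to grammars.

\section{Cluster decompositions}\label{seccluster}

We begin by recalling the cluster method. If occurrences of a pattern have
weight $u$, write $u=1+(u-1)$ and sum over all ways to mark some of them, each
mark having weight $u-1$. A \emph{cluster} is a nonempty marked permutation in
which any two adjacent letters lie in a common marked occurrence. A single
letter counts as a cluster. A marked permutation splits uniquely into
clusters, so its exponential generating function is $1/(1-C(t))$, where $C(t)$
is that of the clusters.

The points of $[0,t]^n$ whose coordinates are ordered as a given permutation
form a simplex of volume $t^n/n!$. Let $f(x)$ be the weighted sum, over all
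clusters, of the volume of the slice of this simplex where the last coordinate
is $x$. Then $C(t)=\int_0^tf(x)\,dx$. A cluster with $i$ letters below its
last letter and $j$ letters above it contributes its weight times
\begin{equation}\label{slice}
\frac{x^i(t-x)^j}{i!\,j!}.
\end{equation}
Thus $f$ is a formal power series in $x$ and $t$.

\begin{proof}[Proof of Theorem \ref{joint}]
Call a letter of a cluster \emph{inner} if some marked occurrence contains it
and neither begins nor ends with it. The other letters cut the cluster into
blocks. Adjacent blocks share one letter, and each marked occurrence lies in
one block. A block without inner letters is a marked ascent, of weight $a-1$.

An inner letter is a double rise $\mathsf R$, a peak $\mathsf P$ or a valley
$\mathsf V$. An $\mathsf R$ must be the middle of a marked $123$. A
$\mathsf V$ must be the second letter of a marked $2143$, so it is followed by
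an inner $\mathsf P$. Any other $\mathsf P$ must be the middle of a marked
$132$. These forced marks determine the order of all letters of the block. The
remaining occurrences are the ascents and the $132$ inside each $2143$. They
may be marked freely, and so contribute factors $a$ and $p$.

The first coordinate $x_0$ of a block is smaller than its last coordinate $x$.
The possible words of inner letters are as follows.
\[
\begin{array}{l|l|l}
\text{inner letters}&\text{weight}&\text{volume for given }x_0,x\\ \hline
\mathsf R^i,\ i\geq1&ab^i&(x-x_0)^i/i!\\[2pt]
\mathsf R^i\mathsf P(\mathsf{VP})^j,\ i,j\geq0&b^idv^j&
(t-x)(x-x_0)^{i+2j}/(i+2j)!\\[2pt]
(\mathsf{VP})^j,\ j\geq1&v^j&x_0(t-x)(x-x_0)^{2j-2}/(2j-2)!
\end{array}
\]
For example, $1234$, $124365$ and $214365$ are blocks of these three kinds.

Let $I$ denote integration in $x$ from $0$, and put
\[
\Omega=1-If,\qquad E=\sum_{i\geq0}b^iI^{i+1}f,\qquad
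H=\sum_{j\geq0}v^jI^{2j+1}\big(dE+vI(xf)\big).
\]
Removing the last block of a cluster gives
\[
f=1+(a-1)If+a(E-If)+(t-x)H'=\Omega+aE+(t-x)H'.
\]
The other equations in \eqref{system} and the initial conditions follow from
the definitions. Finally, $\Omega(t)=1-C(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{formula}]
Set $a=w=p=1$. Then $b=d=0$, $v=c^3$ and $\Omega+E=1$, so $f=1+(t-x)H'$. After
an integration by parts we obtain
\begin{equation}\label{Heq}
H''=vx(t-x)H'+vH+vx,\qquad \omega_{2143}(u,t)=1-t-\int_0^tH\,dx.
\end{equation}
In the variable $z=cx$, the equation for $H$ is \eqref{heun} with right-hand
side $z$. Since $AB'-A'B=e^{ctz^2/2-z^3/3}$, the theorem follows by variation
of constants.
\end{proof}

\section{Asymptotics of the triconfluent Heun functions}\label{secheun}

In this section, we show that the expansion of $\omega_{2143}$ at infinity
contains a power of $t$ whose exponent is itself a formal series $\hat\nu$,
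and that $\hat\nu$ is differentially transcendental.

Fix $c\neq0$ and put
\[
k=ct/2,\qquad \xi=z-k,\qquad V=k^2-\xi^2,\qquad \Phi=k^2\xi-\xi^3/3.
\]
Then \eqref{heun} becomes
\begin{equation}\label{hom}
h''=Vh'+ch,
\end{equation}
and \eqref{Heq} says that $\omega_{2143}=1-t-Y(k)/c$, where
\begin{equation}\label{inhom}
Y(k)=\int_{-k}^ky\,d\xi,\qquad y''=Vy'+cy+k+\xi,\qquad y(-k)=y'(-k)=0.
\end{equation}

Throughout, $|k|$ is large. The letters $M,\delta$ denote positive constants,
which may depend on $c$ and on the order of an expansion. We use the sectors
\[
S_j=\Big\{\Big|\arg k-\frac{(2j+1)\pi}6\Big|\leq\frac{13\pi}{60}\Big\}
\quad(j\bmod 6),\qquad
\Sigma=S_{-1}\cap S_0=\Big\{|\arg k|\leq\frac\pi{20}\Big\}.
\]
Put $\ep=k^{-1/2}$ and $\ell=\log k$. Our asymptotic expansions lie in the
differential domain $\mathcal R=\CC[\ell]((\ep))$. They are unique, and by
Cauchy's formula they may be differentiated in smaller sectors. The symbol
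$(1+\cdots)$ stands for an element of $1+\ep\,\CC[[\ep]]$, so it is free of
$\ell$.

For each $\theta\in\{\pi/3,-\pi/3,\pi\}$, equation \eqref{hom} has a solution
$h_\theta$, entire in $(\xi,k^2)$, such that
\begin{equation}\label{sib}
h_\theta\to1,\quad h_\theta'\to0\quad
\text{as $\xi\to\infty$ in closed subsectors of } |\arg\xi-\theta|<\pi/2.
\end{equation}
This is Sibuya's theorem on subdominant solutions
\cite[Theorem 6.1]{Sibuya}, applied to $\psi=e^{-\Phi/2}h$, which satisfies
$\psi''=(V^2/4+\xi+c)\psi$. We write $h_\pm=h_{\pm\pi/3}$.

The logarithmic derivative $r=h'/h$ of a solution satisfies
\begin{equation}\label{ric}
r'=Vr+c-r^2.
\end{equation}
A formal solution $\sum r_n$ is given by $r_0=r_1=0$, $r_2=-c/V$ and
\[
Vr_{n+2}=r_{n-1}'+\sum_{i+j=n}r_ir_j\qquad(n\geq1).
\]
By induction, $r_n$ is a linear combination, with constant coefficients, of
the functions
\begin{equation}\label{mono}
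(\xi-k)^{-i}(\xi+k)^{-j},\qquad i+j=n,\quad i,j\geq n/3.
\end{equation}
Hence its residues at $k$ and $-k$ are opposite, and are constant multiples of
$k^{1-n}$. Define
\[
\hat\nu=\sum_{n\geq2}\Res_{\xi=k}r_n=\frac c{2k}+O(k^{-2})\in\CC[[1/k]].
\]

We estimate $h_\theta$ on paths $\xi=\xi_0+e^{i\vartheta}s$ of two kinds, each
with a weight $m(s)$.
\begin{itemize}
\item \emph{Lines}: $s\in\mathbb R$, $\xi_0=0$, $\vartheta=\theta$ and
$|\arg(k^2e^{i\theta})|\leq13\pi/30$. Here $m=|k|^2+s^2$.
\item \emph{Rays}: $s\geq0$, $k\in\Sigma$, and $(\xi_0,\vartheta,\theta)$ is
$(k,\pm\pi/3,\pm\pi/3)$ or $(-k,\pi/5,\pi/3)$. Here $m=|k|^{1/2}+|k|s+s^2$.
\end{itemize}

\begin{lem}\label{outer}
On each of these paths, $h_\theta=\exp(-\int_\xi^\infty r)$ with
$|r|\leq M/m$. On the lines, and on the part $s\geq1$ of the rays, we have for
every $N\geq2$
\begin{equation}\label{outerest}
\Big|r-\sum_{n\leq N}r_n\Big|\leq Mm^{-(N+1)/3}.
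\end{equation}
\end{lem}

\begin{proof}
On a line, $d\Phi/ds=k^2e^{i\theta}+s^2$ has real part at least
$\delta(|k|^2+s^2)$. On a ray,
$d\Phi/ds=-2\xi_0e^{2i\vartheta}s-e^{3i\vartheta}s^2$. Both coefficients have
argument in $[-9\pi/20,9\pi/20]$, so the real part is at least
$\delta s(|k|+s)$. Integrating, and using $|k|x^2\geq2|k|^{1/2}x-1$ on the
rays, we get in both cases
\[
\re\Phi(\xi(s'))-\re\Phi(\xi(s))\geq\delta\,m(s)(s'-s)-1\qquad(s'\geq s).
\]
Let $Tg(\xi)=-\int_\xi^\infty e^{\Phi(\xi)-\Phi(\zeta)}g(\zeta)\,d\zeta$ along
the path, so that $(Tg)'=VTg+g$. Since $m(s)/m(s')\leq2(1+(s'-s)^2)$, we have
for each $\alpha\geq0$
\begin{equation}\label{gain}
|g|\leq m^{-\alpha}\quad\Longrightarrow\quad|Tg|\leq Mm^{-\alpha-1}.
\end{equation}
As $m\geq|k|^{1/2}$, the map $r\mapsto T(c-r^2)$ is a contraction of the unit
ball of bounded continuous functions. Its fixed point solves \eqref{ric} and
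is $O(1/m)$. Thus $\exp(-\int_\xi^\infty r)$ solves \eqref{hom}. Its Wronskian
with $h_\theta$ is a constant multiple of $e^\Phi$ and tends to zero along the
path, so it vanishes. Both solutions tend to $1$, hence they are equal.

In the range of \eqref{outerest} we have $|V|\geq\delta m$ and
$|\xi\pm k|\geq1$. By \eqref{mono}, both $r_n$ and $r_n'$ are $O(m^{-n/3})$
there. For $\tilde r=\sum_{n\leq N}r_n$, the recurrence then gives
\[
g:=\tilde r'-V\tilde r-c+\tilde r^2=O(m^{-(N-2)/3}).
\]
The bounded function $\rho=r-\tilde r$ satisfies
$\rho'=V\rho-g-(r+\tilde r)\rho$. Since $e^\Phi$ is unbounded,
$\rho=-T(g+(r+\tilde r)\rho)$. Starting from $\rho=O(1)$, finitely many
applications of \eqref{gain} give \eqref{outerest}.
\end{proof}

The logarithms come from the points $\pm k$, where $V$ vanishes.

\begin{lem}\label{inner}
In $\Sigma$ we have
\begin{align*}
W&:=(h_+h_-'-h_+'h_-)(k)\sim ic\sqrt\pi\,\ep\,e^{-3\hat\nu\ell}(1+\cdots),\\
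J&:=\int_0^{\infty e^{i\pi/5}}z\,e^{-kz^2+z^3/3}h_+(z-k)\,dz
\sim\tfrac12\ep^2e^{3\hat\nu\ell/2}(1+\cdots).
\end{align*}
\end{lem}

\begin{proof}
Take one of the three rays, and write $\xi_0=\kappa k$ with $\kappa=\pm1$. In
this proof put $\xi=\xi_0+z$, $z=\ep\tau$ and $r=\ep R(\tau)$. By Lemma
\ref{outer}, $R$ is bounded. The variable $\tau$ lies in the sector
$\Theta=\{|\arg\tau-\vartheta|\leq\pi/40\}$, where
$\re(-\kappa\tau^2)\geq\delta|\tau|^2$. Equation \eqref{ric} reads
$R'+2\kappa\tau R=c-\ep^2R^2-\ep^3\tau^2R$, and therefore
\begin{equation}\label{Req}
R=T_0(c-\ep^2R^2-\ep^3\tau^2R),\qquad
T_0g(\tau)=-\int_\tau^\infty e^{\kappa(\zeta^2-\tau^2)}g(\zeta)\,d\zeta.
\end{equation}
The operator $T_0$ turns a bound $O((1+|\tau|)^\alpha)$ into
$O((1+|\tau|)^{\alpha-1})$. By integration by parts, it preserves the class of
holomorphic functions on $\Theta$ that have an asymptotic expansion in
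descending integer powers of $\tau$. So the functions
\[
R_0=T_0c,\qquad R_n=-T_0\Big(\sum_{i+j=n-2}R_iR_j+\tau^2R_{n-3}\Big)
\quad(n\geq1),
\]
where terms with negative index are zero, belong to this class and satisfy
$R_n=O((1+|\tau|)^{n/3})$. For every $N\geq0$ we have
\begin{equation}\label{innerest}
R=\sum_{n<N}\ep^nR_n+O(\eta^N),\qquad \eta=|\ep|(1+|\tau|)^{1/3}.
\end{equation}
Indeed, this is clear if $N=0$ or $\eta\geq1$. Inserting the case $N$ into
\eqref{Req} produces an error $O(\eta^{N+2}+\eta^{N+3})$, which gives the case
$N+1$ where $\eta\leq1$.

Let $a_n$ be the coefficient of $1/\tau$ in the expansion of $R_n$. For fixed
$z$ on the ray with $|z|\geq1$, we have $\eta=O(|\ep|^{2/3})$. Thus
\eqref{innerest} and \eqref{outerest} both expand $r(\xi_0+z)$ in powers of
$\ep$, with Laurent polynomials in $z$ as coefficients. The two expansions
agree, and the coefficients of $1/z$ give
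\begin{equation}\label{match}
\sum_{n\geq0}a_n\ep^{n+2}=\kappa\hat\nu.
\end{equation}

Now split $\int r\,dz$ at $z_1=e^{i\vartheta}$. By \eqref{innerest}, the first
part has the expansion $\sum\ep^{n+2}\int_0^{z_1/\ep}R_n\,d\tau$. By
\eqref{match}, this is $\kappa\hat\nu\ell/2$ plus a series free of $\ell$. The
second part may be integrated termwise by \eqref{outerest}. Partial fractions
give
\[
\int_{z_1}^\infty r_n\,dz=\kappa\,(\Res_{\xi=k}r_n)
\log\frac{z_1+2\kappa k}{z_1}+\text{a rational function of }k,
\]
so the second part is $\kappa\hat\nu\ell$ plus a series free of $\ell$. The
whole integral is $O(\int ds/m)=o(1)$. Hence
\begin{equation}\label{hval}
h_\theta(\kappa k)\sim e^{-3\kappa\hat\nu\ell/2}(1+\cdots).
\end{equation}

On the two rays from $k$ we have
$R_0(0)=-c\int_0^{\infty e^{\pm i\pi/3}}e^{\zeta^2}d\zeta=\mp ic\sqrt\pi/2$.
Since $h_\pm'(k)=\ep R(0)h_\pm(k)$, the formula for $W$ follows from
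\eqref{hval} and \eqref{innerest}. On the ray from $-k$,
\[
J=\ep^2h_+(-k)\int_0^\infty\tau e^{-\tau^2}
\exp\Big(\frac{\ep^3\tau^3}3+\ep^2\int_0^\tau R\Big)d\tau.
\]
The argument of $\exp$ has real part at most $1$. By Taylor's formula and
\eqref{innerest}, this factor has an expansion in powers of $\ep$ whose
coefficients and remainders are polynomially bounded in $\tau$. Termwise
integration gives the formula for $J$.
\end{proof}

To combine these local results we use the symmetry $\xi\mapsto-\xi$. For two
functions $f,h$, put
\[
\beta(f,h)(\xi)=f'(\xi)h'(-\xi)+cf(\xi)h(-\xi).
\]
If $f''=Vf'+cf+g_1$ and $h''=Vh'+ch+g_2$, then
\begin{equation}\label{dbeta}
\beta(f,h)'(\xi)=g_1(\xi)h'(-\xi)-f'(\xi)g_2(-\xi).
\end{equation}
In particular $\beta$ is constant on solutions of \eqref{hom}. At $\xi=0$ we
have Lagrange's identity
\begin{equation}\label{lag}
\beta(f,f)\beta(h,h)-\beta(f,h)^2=c\,(fh'-f'h)^2.
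\end{equation}
Let $X_\theta=\beta(h_\theta,h_\theta)/c$, an entire function of $k$, and
write $X_\pm=X_{\pm\pi/3}$.

\begin{lem}\label{jump}
There are holomorphic functions $\nu_j\sim\hat\nu$ on $S_j$ such that
$\nu_{j-1}-\nu_j=O(e^{-\delta|k|^3})$ on $S_{j-1}\cap S_j$. In $\Sigma$ we
have $X_+=e^{2\pi i\nu_{-1}}$ and
\begin{equation}\label{jumpeq}
e^{4k^3/3}(\nu_{-1}-\nu_0)\sim\hat\Delta:=
\frac{ic}{2k}\,e^{-6\hat\nu\ell}(1+\cdots).
\end{equation}
\end{lem}

\begin{proof}
The line with direction $\theta=\pi/3,-\pi/3,\pi$ is available for $k\in S_j$
when $j\equiv-1,0,1\pmod3$, respectively. Letting $\xi\to\infty$ along it in
$\beta(h_\theta,h_\theta)$ gives $X_\theta=\exp(-\int r\,d\xi)$, where the
integral is over the whole line. The line separates $k$ from $-k$. Put
\[
\nu_j=\mp\frac1{2\pi i}\int r\,d\xi,
\]
with the upper sign if $k$ is on the right of the line. Then
$\nu_j\sim\hat\nu$ by \eqref{outerest} and the residue theorem. In $\Sigma$ we
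have $X_+=e^{2\pi i\nu_{-1}}$ and $X_-=e^{-2\pi i\nu_0}$.

Letting $\xi\to i\infty$ and using \eqref{sib}, we find $\beta(h_+,h_-)=c$.
The Wronskian of $h_+$ and $h_-$ at $0$ is $e^{-2k^3/3}W$. So \eqref{lag}
becomes
\[
e^{2\pi i(\nu_{-1}-\nu_0)}=X_+X_-=1+e^{-4k^3/3}W^2/c,
\]
and \eqref{jumpeq} follows from Lemma \ref{inner}.

Finally, \eqref{hom} is unchanged under $k\mapsto-k$. If $\zeta^3=1$, then
$h(\zeta\xi)$ solves \eqref{hom} with $(k,c)$ replaced by
$(k/\zeta,\zeta^2c)$. These substitutions permute the lines, preserve
$\int r\,d\xi$, and carry any of the six overlaps to $\Sigma$. Since $c\neq0$
was arbitrary, all six differences are exponentially small.
\end{proof}

We need two classical facts, see \cite{Balser}. The first is a consequence of
the Ramis-Sibuya theorem. Suppose that holomorphic functions on finitely many
open sectors covering a neighborhood of infinity are $O(k^{-N})$ for all $N$,
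and differ by $O(e^{-\delta|k|^3})$ on the overlaps. Then each is
$O(e^{-\delta'|k|^3})$ on every smaller sector, for some $\delta'>0$. The
second is Watson's lemma: a holomorphic function with such a bound on a sector
of opening greater than $\pi/3$ is zero.

\begin{thm}\label{nu}
The series $\hat\nu$ is differentially transcendental.
\end{thm}

\begin{proof}
Suppose that $Q[\hat\nu]:=Q(k,\hat\nu,\ldots,\hat\nu^{(n)})=0$, where
$Q\in\CC[k,y_0,\ldots,y_n]$ is nonzero and has the least possible total degree
in the $y_i$. Shrink the sectors slightly. By Lemma \ref{jump}, the functions
$Q[\nu_j]$ have zero asymptotic expansion and exponentially small differences.
Each $S_j$ has opening $13\pi/30>\pi/3$. The two facts above give
$Q[\nu_j]=0$ for every $j$.

Expand $Q[\nu_{-1}]-Q[\nu_0]=0$ by Taylor's formula and multiply by
$e^{4k^3/3}$. The terms of degree at least two in $\nu_{-1}-\nu_0$ and its
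derivatives remain exponentially small. By \eqref{jumpeq}, we obtain in
$\mathcal R$
\[
L\hat\Delta=0,\qquad L=\sum_{i=0}^n\frac{\partial Q}{\partial y_i}[\hat\nu]
\Big(\frac d{dk}-4k^2\Big)^i.
\]
The operator $L$ has coefficients in $\CC((1/k))$, and $L\neq0$ by the choice
of $Q$.

The derivation $\partial/\partial\ell$ of $\mathcal R$ commutes with $L$, and
$\partial\hat\Delta/\partial\ell=-6\hat\nu\hat\Delta$. Hence
$L(\hat\nu^j\hat\Delta)=0$ for all $j\geq0$. The leading term of
$\hat\nu^j\hat\Delta$ is a nonzero constant times $k^{-j-1}$. So every
negative integer is a root of the indicial polynomial of $L$ at infinity,
which is impossible.
\end{proof}

It remains to find $\hat\nu$ in the generating function.

\begin{thm}\label{Yasym}
In $\Sigma$ we have
$\displaystyle e^{-4k^3/3}Y(k)\sim\hat Y:=\frac1{4k^2}\,
e^{3\hat\nu\ell}(1+\cdots)$.
\end{thm}

\begin{proof}
By \eqref{inhom}, $Y=\int_{-k}^k(k-\xi)y'\,d\xi$ and
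$\beta(y,y)(k)=\beta(y,h_+)(-k)=0$. Integrating \eqref{dbeta} gives
\[
\beta(y,y)(0)=Y-2\int_{-k}^0(k-\xi)y'\,d\xi,\qquad
\beta(y,h_+)(0)=\int_0^k(k-\xi)h_+'\,d\xi.
\]
Along the segment from $-k$ to $k$, the function $\re\Phi$ increases. Apply
Gronwall's inequality to $|y|^2+|y'|^2$ forward from $-k$, and to
$|h_+|^2+|h_+'|^2$ backward from $k$, where it is bounded by Lemma
\ref{outer}. This gives
\[
|y'|\leq e^{\re(2k^3/3)+M|k|}\ \text{ on }[-k,0],\qquad
|h_+'|\leq e^{M|k|}\ \text{ on }[0,k].
\]

Next, the derivative of $e^{-\Phi}(h_+y'-h_+'y)$ is $e^{-\Phi}h_+(k+\xi)$. By
\eqref{sib} and Cauchy's theorem,
\[
(h_+y'-h_+'y)(0)=e^{2k^3/3}J-\int_0^{\infty e^{i\pi/3}}
(k+\xi)e^{-\Phi}h_+\,d\xi=e^{2k^3/3}J+O(k),
\]
since $h_+$ is bounded and $\re\Phi\geq|\xi|^3/3$ on the last path. Putting
these estimates into \eqref{lag} for $y$ and $h_+$, we obtain
\[
Y=e^{4k^3/3}J^2/X_++O\big(e^{\re(2k^3/3)+M|k|}\big).
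\]
As $X_+\sim e^{2\pi i\hat\nu}=(1+\cdots)$, the theorem follows from Lemma
\ref{inner}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
In a differential field containing $\CC(k)$, the differentially algebraic
elements form a differential subfield. Suppose that $P_{2143}(u,t)$ or its
reciprocal is differentially algebraic. Then so is $e^{-4k^3/3}Y(k)$, and its
expansion $\hat Y$ satisfies the same equation. The substitution
$\ell\mapsto\ell+1$ is a differential automorphism of $\mathcal R$ fixing $k$,
and it sends $\hat Y$ to $e^{3\hat\nu}\hat Y$. So the quotient $e^{3\hat\nu}$
is differentially algebraic. The same then holds for its logarithmic
derivative $3\hat\nu'$, and hence for $\hat\nu$. This contradicts Theorem
\ref{nu}.
\end{proof}

\section{Reduction modulo two}\label{secmod}

In this section, we prove Theorem \ref{main2}. By reversal we may work with
$3142$. Let $c_n$ be the number of clusters of length $n$ for this pattern, and
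let $f$ be the series of Section \ref{seccluster} with every cluster given
weight $1$. Although $f$ represents a volume only for $0\leq x\leq t$, we may
set $t=0$ in it. By \eqref{slice},
\[
f|_{t=0}=\sum_{m\geq0}f_m\frac{x^m}{m!},\qquad
f_m=\sum_{i+j=m}(-1)^j\binom mi c_{i,j},
\]
where $c_{i,j}$ counts the clusters with $i$ letters below the last letter and
$j$ letters above it. Note that $f_0=1$ and $f_1=f_2=0$.

\begin{lem}\label{parity}
We have $\alpha_n\equiv n!\,[t^n]\,\omega_{2413}(0,t)$ and
$\alpha_{2m+1}\equiv f_m\pmod2$.
\end{lem}

\begin{proof}
Write $\omega=\omega_{2413}(0,t)=\sum w_nt^n/n!$. By the cluster method,
$w_n\equiv c_n$ for $n\geq1$. The sum $\sum_i\binom niw_iw_{n-i}$ is even for
$n\geq1$. So $\omega^2\equiv1$ and $1/\omega\equiv\omega$ in the ring of
exponential generating functions of integer sequences. This gives the first
congruence.

Reversal followed by complementation fixes $3142$, so it acts as an involution
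on the clusters of length $2m+1$. Thus $c_{2m+1}$ has the parity of the number
of fixed clusters. Successive marked occurrences overlap in one or two
letters, so every block has even length. In a fixed cluster the middle letter
is $m+1$. It is not inner, since its block would then be symmetric about it
and have odd length.

Therefore a fixed cluster is given by a cluster of length $m+1$, relabeled so
that the last letter is $m+1$ and one letter is taken from each pair
$\{l,2m+2-l\}$ with $l\leq m$. If $i$ letters are below the last one, there are
$\binom mi$ relabelings. So there are $\sum\binom mic_{i,j}\equiv f_m$ fixed
clusters.
\end{proof}

Put $\varphi(s)=s+1/s$ and $\varphi_2=\varphi\circ\varphi$.

\begin{lem}\label{fe}
The series $F(s)=\sum_{m\geq0}f_ms^{-m-1}$ satisfies
\[
sF=\Big(1+s+\varphi-\frac1\varphi\Big)F\circ\varphi
-\Big(\varphi-\frac1\varphi\Big)F\circ\varphi_2-\frac1\varphi.
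\]
\end{lem}

\begin{proof}
For $x<y$, let $U(x,y)$ be the total volume of the slices of clusters of length
greater than one whose last two coordinates are $y,x$. Such a cluster ends
with a marked occurrence $y_0,x_0,y,x$, where $x_0<x<y_0<y$. When that mark is
removed, the initial cluster ends either with $y_0$ or with $y_0,x_0$. Hence
\[
U(x,y)=\int_0^x\!\!\int_x^y\big(f(y_0)+U(x_0,y_0)\big)\,dy_0\,dx_0,\qquad
f(x)=1+\int_x^tU(x,y)\,dy.
\]
These are identities of power series in $x,y,t$, and we now set $t=0$. For
$Z(x,y)=f(y)+U(x,y)$ they give
\begin{gather}
Z_{xy}=Z,\qquad Z(0,y)=f(y),\qquad Z(x,x)=f(x),\label{goursat}\\
f(x)=1+\int_0^xf(y)\,dy-\int_0^xZ(x,y)\,dy.\label{close}
\end{gather}
The conditions \eqref{goursat} determine $Z$ from $f$. Indeed, the lowest
homogeneous part of a difference of two solutions is a combination of $x^n$
and $y^n$ vanishing on $x=0$ and on $x=y$.

Let $\Res$ denote the coefficient of $1/s$ in a Laurent series in $1/s$. Then
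$f(x)=\Res Fe^{sx}$, and $\Res g=\Res\varphi'\cdot(g\circ\varphi)$ for all
$g$. Put $\gamma=\varphi'\cdot(F\circ\varphi)-F$, which is $O(s^{-2})$. We
have
\[
Z(x,y)=\Res\big(Fe^{sy+x/s}+\gamma e^{sx+y/s}\big),
\]
because the right-hand side satisfies \eqref{goursat}. Let
$\Gamma=F/s+s\gamma=s\varphi'\cdot(F\circ\varphi-F)$. Then \eqref{close}
becomes
\[
0=\Res\,(F-1/s-\Gamma)e^{sx}+\Res\Gamma e^{\varphi x}
=\Res\Big(\varphi'\cdot\big((F-1/s-\Gamma)\circ\varphi\big)+\Gamma\Big)
e^{\varphi x}.
\]
The series in the large parentheses is $O(1/s)$. It must vanish, since a
leading term in $s^{-m-1}$ would give a nonzero coefficient of $x^m$. Dividing
it by $\varphi'$ proves the lemma.
\end{proof}

From now on we work in characteristic two. Let $G=\sum f_ms^{-m}=1+O(s^{-3})$
be the reduction of $sF$. Lemma \ref{fe} becomes
\begin{equation}\label{Geq}
G=\frac1\varphi+\lambda\,G\circ\varphi+G\circ\varphi_2,\qquad
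\lambda=\frac{1+1/s+1/\varphi}{\varphi}=\frac{1+s+s^3}{(1+s)^4}.
\end{equation}
Let $\mathbb F$ be an algebraic closure of $\mathbb F_2$ and
$K=\mathbb F(s)$. Put $K_\infty=\mathbb F((1/s))$, and $K_a=\mathbb F((s-a))$
for $a\in\mathbb F$. Composition with $\varphi$ maps $K_{\varphi(a)}$ into
$K_a$. On all these fields the Hasse derivatives are defined by
$g(s+T)=\sum_n\partial^{[n]}g(s)\,T^n$. They obey the chain rule
\begin{equation}\label{chain}
\partial^{[n]}(g\circ\varphi)=\sum_{j\leq n}b_{n,j}\cdot
(\partial^{[j]}g)\circ\varphi,\qquad
b_{n,j}=[T^n]\big(\varphi(s+T)-\varphi(s)\big)^j\in K.
\end{equation}

\begin{thm}\label{hasse}
The Hasse derivatives of $G$ span an infinite-dimensional space over $K$.
\end{thm}

\begin{proof}
Suppose not. We shall continue $G$ from $\infty$ to other points, and find
infinitely many poles. By \eqref{chain}, the $K$-span
$\mathcal M\subset K_\infty$ of $1$ and all $\partial^{[n]}G$ and
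$\partial^{[n]}(G\circ\varphi)$ has a finite basis $e_1,\ldots,e_d$. It is
closed under Hasse derivatives. The span of the $e_i\circ\varphi$ is also
closed under them. It contains $1$, $G\circ\varphi$ and $G\circ\varphi_2$, and
so contains $G$ by \eqref{Geq}. Therefore it contains $\mathcal M$, and by
dimension the $e_i\circ\varphi$ are another basis of $\mathcal M$.

Let $\iota_\infty:\mathcal M\to K_\infty$ be the inclusion. Consider the
points $a\in\mathbb F$ that are sent to $\infty$ by an iterate of $\varphi$,
and call the least number of steps the \emph{depth} of $a$. By induction on
the depth, define a $K$-linear map $\iota_a:\mathcal M\to K_a$ by
$\iota_a(e_i\circ\varphi)=\iota_{\varphi(a)}(e_i)\circ\varphi$. Then
\[
\iota_a(g\circ\varphi)=\iota_{\varphi(a)}(g)\circ\varphi
\qquad(g\in\mathcal M).
\]
In particular $\iota_a(1)=1$. By \eqref{chain} and the product rule, $\iota_a$
commutes with the Hasse derivatives. For $G_a=\iota_a(G)$, equation
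\eqref{Geq} gives
\begin{equation}\label{Ga}
G_a=\frac1\varphi+\lambda\,G_{\varphi(a)}\circ\varphi
+G_{\varphi_2(a)}\circ\varphi_2.
\end{equation}

Since $\varphi=(1+s)^2/s$, the only points of depths one and two are $0$ and
$1$. At $0$, equation \eqref{Ga} gives $G_0=s+(1+s)+1+O(s^3)=O(s^3)$. At $1$,
the function $\varphi$ has a double zero and $\lambda$ has a pole of order
four. So the last two terms of \eqref{Ga} are regular there, and $G_1$ has a
pole of order exactly two. At every deeper point, $1/\varphi$ and $\lambda$
are regular and $\varphi$ is unramified. By induction, no $G_a$ has a pole of
order greater than two.

Suppose that $G_b$ has a double pole. Then $b\neq0,\infty$, and $b$ has two
distinct preimages $a$ and $1/a$. We have $\varphi(1/s)=\varphi(s)$ and
$\lambda(s)+\lambda(1/s)=1$. Hence \eqref{Ga} gives, in $K_a$,
\[
G_a(s)+G_{1/a}(1/s)=G_b(\varphi(s)).
\]
So $G_a$ or $G_{1/a}$ has a double pole. Starting from $b=1$, we obtain double
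poles at points of every depth at least two, and thus at infinitely many
points.

As $\mathcal M$ is finite-dimensional, there is a relation
$\sum_{j=0}^nq_j\,\partial^{[2j]}G=0$ with $q_j\in\mathbb F[s]$ and
$q_n\neq0$. Every $G_a$ satisfies it. Choose $a$ such that $G_a$ has a double
pole and $q_n(a)\neq0$. Since $\binom{-2}{2n}=2n+1$ is odd, the term with
$j=n$ has a pole of order $2n+2$. The other terms have poles of order at most
$2n$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
Let $(a_n)$ be a P-recursive sequence of integers with
$a_n\equiv\alpha_n\pmod2$. Then $\tilde G=\sum a_{2m+1}s^{-m}$ is D-finite, so
its derivatives span a space of finite dimension $d$ over $\mathbb Q(s)$. By
Lemma \ref{parity}, the integer series $\tilde G^{(n)}/n!$ reduces to
$\partial^{[n]}G$. Any $d+1$ of these series satisfy a linear relation with
coefficients in $\mathbb Z[s]$, not all divisible by $2$. So any $d+1$ Hasse
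derivatives of $G$ are dependent over $K$, contrary to Theorem \ref{hasse}.
The statements on $P_{2413}(0,t)$ and $\omega_{2413}(0,t)$ now follow from the
first congruence in Lemma \ref{parity}.
\end{proof}

\section{Specializations}\label{secspec}

In this section, we look at the values $u=1$ and $u=0$ in Theorem \ref{joint},
and then draw a consequence for grammars.

For $u=1$ we have $v=0$ and $H'=dE$. Put $\mu=a+b-1+d(t-x)$. The system
\eqref{system} reduces to $(\Omega+E)'=bE$ and $E'=(\Omega+E)+\mu E$. Thus
$\psi=E\exp(-\frac12\int\mu\,dx)$ satisfies
\[
\psi''=\Big(\frac{\mu^2}4+b-\frac d2\Big)\psi.
\]
For $d\neq0$ this is a parabolic cylinder equation. Up to conventions at the
two ends of a permutation, the three remaining statistics determine those of
Fu and Li \cite{FL}. Here $t$ enters only through $t-x$, so a change of $t$
merely translates the equation. The term $vxf$ in \eqref{system} destroys this
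property. If also $a=w=1$, then $E'=1+d(t-x)E$ and $\Omega=1-E$, which gives
Theorem \ref{EN}.

For $u=0$ and $a=w=p=1$, equation \eqref{Heq} yields
\[
\omega_{2143}(0,t)=1-t+\frac{t^4}{4!}-\frac{t^6}{6!}-9\,\frac{t^7}{7!}
+\frac{t^8}{8!}+\cdots.
\]
So the numbers of permutations avoiding $2143$ begin
$1,1,2,6,23,110,631,4223,32301$.

Finally, a context-free grammar on $m$ variables assigns a Laurent polynomial
to each variable. Its formal derivative $D$ is the derivation extending this
assignment \cite{Chen,FL}.

\begin{cor}
Let $u\neq1$. There is no context-free grammar on finitely many variables,
with a Laurent polynomial $z$ and a complex point where $z$ and the rules are
defined, such that $D^n(z)$ takes the value
$\sum_{\pi\in\mathfrak S_n}u^{\occ_{2143}(\pi)}$ at that point for all $n$.
\end{cor}

\begin{proof}
The $m+1$ elements $z,D(z),\ldots,D^m(z)$ are algebraically dependent over
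$\CC$. The map $g\mapsto\sum D^n(g)t^n/n!$, evaluated at the point, is a ring
homomorphism taking $D$ to $d/dt$. So the image of $z$ is differentially
algebraic, and by Theorem \ref{main1} it is not $P_{2143}(u,t)$.
\end{proof}

In particular, the grammar of \cite{FL} has no finite refinement that records
which peaks of pattern $132$ extend to $2143$.

\end{document}
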